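\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\mean}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\Sam}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\title{Multi-site bursts at birth identify birth-death models without the tree, up to a change of time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dieselhorst and Stadler proved that time-dependent birth-death models are identifiable from the dated phylogeny together with the number of hidden births on every branch. Here, we show that neither has to be observed. Our data are only the sampled sequences and their sampling dates. We assume continuous rates, neutral sites evolving under stationary reversible substitution models, and independent, identically distributed bursts of change at births. The burst distribution, the substitution models and the time-dependent molecular clocks are all unknown. If a burst can act on six sites at once, or on two sites when its mean size is small, then the distribution of the data determines the birth, death, sampling and removal parameters up to a change of time that fixes the sampling dates. This ambiguity is unavoidable in general, but it disappears under sampling at all times or under a calibrated strict clock. If a burst can act on only one site at a time, identifiability can fail even with constant rates and a known dated tree.
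\end{abstract}

\section{Introduction}
Phylodynamics aims to learn the history of a population from the sequences of sampled individuals. The population is often described by the birth-death process of \citet{kendall}, whose birth rate $\lambda$ and death rate $\mu$ vary through time. Individuals are sampled at the present with probability $\rho$ \citep{stadler09} or through time at rate $\psi$, in which case they may be removed with some probability $r$ \citep{gavryushkina}.

The dated tree of the samples does not determine these parameters. Large congruence classes of rate trajectories share one distribution of trees \citep{louca20,louca21}. Identifiability results are available for restricted trajectories, such as piecewise polynomials \citep{legried}, and for sampling through time without removal, but the latter result fails if the removal probability is unknown \citep{truman}.

Another source of information is the coupling of molecular change to births in burst models \citep{manceau,douglas,berg}. Births at which only one daughter has sampled descendants are hidden in the tree, but they still alter the sequences. \citet{ds} proved that the dated tree and the numbers of hidden births on its branches identify continuously differentiable rates, with $r=1$. They also showed that these numbers may be replaced by the amount of change on each branch if bursts are Poisson or gamma distributed.

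These results treat the topology, the node ages and a quantity on every branch as observed. None of them can be read off an alignment of finite length. The node ages are a particular problem, because converting sequence differences into time requires the rate of hidden births, which is itself unknown. It therefore remains to be decided whether the sequences themselves identify the model.

We will show that they do, up to a change of time, provided that bursts can act on several sites together (Definition~\ref{def:sep}). We first treat extant sampling, and then arbitrary combinations of both sampling schemes with an unknown removal probability (Theorem~\ref{th:main}). No parametric form is assumed for the bursts. The identifiability theorems of Dieselhorst and Stadler for known numbers of hidden births follow as a corollary. Finally, we verify the condition on bursts for common models and show that it cannot simply be omitted.

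The proof uses the similarity of two samples, weighted by the number of other samples. Pairwise distances have been used before to avoid tree reconstruction in models with constant parameters \citep{sheinman,werner}, and \citet{didier} studies the age of common ancestors under time-dependent rates. Measuring similarity with eigenvectors of the substitution matrix is a standard device \citep[see][]{roch}. What we add is that the dependence of this similarity on the sample size is an invertible integral transform of the rates, and that comparing sets of sites separates bursts from the clock.

\section{Results}
We first specify the model. Time $\tau$ runs backwards from the end of sampling, and the population starts with one individual at time $T>0$. Each individual splits into two daughters at rate $\lambda(\tau)>0$, dies at rate $\mu(\tau)\geq0$, and is sampled at rate $\psi(\tau)\geq0$. Sampling removes it with probability $r(\tau)\in[0,1]$. These four functions are continuous on $[0,T]$. At time $0$, each living individual is sampled with probability $\rho\in[0,1]$. We write
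\[
\delta=\mu+r\psi,\qquad \Sam=\{t\in(0,T):\psi(t)>0\}.
\]
That sampling ends at time $0$ means that $\rho>0$ or $\inf\Sam=0$, which we assume throughout.

Sequences have $k$ sites and do not affect the population. Site $i$ has a finite alphabet of at least two letters and an irreducible reversible rate matrix $Q_i$ with stationary distribution $\pi_i$. We choose the unit of evolutionary distance at this site so that the smallest non-zero eigenvalue of $-Q_i$ is $1$. Distance accumulates in two ways. A clock adds it at a continuous rate $c_i(\tau)\geq0$. In addition, at each birth the two daughters receive \emph{bursts} $D^{(1)},D^{(2)}\in[0,\infty)^k$, whose $i$-th coordinates are added at site $i$. The pairs $(D^{(1)},D^{(2)})$ are independent and identically distributed over births and independent of the population process. Their distribution is otherwise arbitrary, so sites and sisters may be dependent. We order sisters at random, so that both bursts are distributed as one vector $D$. Given all distances, the sites are independent, site $i$ of the founder has distribution $\pi_i$, and a distance $d$ acts through the transition matrix $\e^{dQ_i}$.

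A model $\theta$ consists of all these ingredients. Primes always refer to a second model $\theta'$ and never denote derivatives. The \emph{alignment} is the unordered collection of the pairs (sampling date, sequence) of all samples. Its distribution is taken conditionally on there being at least one sample.

\begin{definition}[Time change]
We say that $\theta$ and $\theta'$ agree up to a time change if $\rho=\rho'$ and there is a continuously differentiable bijection $h:[0,T]\to[0,T']$ with positive derivative such that $h(t)=t$ for all $t\in\Sam$ and
\begin{align}
g(\tau)=g'(h(\tau))\,\partial_\tau h(\tau)\label{eq:tc}
\end{align}
for each of the rates $g=\lambda,\mu,\psi,r\psi$.
\end{definition}

For a set $I$ of sites, let $D_I=\sum_{i\in I}D_i$ and $c_I=\sum_{i\in I}c_i$. Let $d_I(a,b)$ be the distance along the genealogical path between two samples or individuals $a$ and $b$, summed over the sites in $I$. The bursts will enter only through the numbers
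\[
\phi_I=\mean{\e^{-D_I}}\in(0,1],\qquad \kappa_I=\mean{\e^{-D^{(1)}_I-D^{(2)}_I}}\in(0,1].
\]

\begin{definition}[Separating bursts]\label{def:sep}
A model has separating bursts if there are disjoint sets of sites $I$ and $J$ such that $P(D_I>0,\,D_J>0)>0$ and none of $\phi_I,\phi_J,\phi_{I\cup J}$ equals $1/4$ or $1/2$.
\end{definition}

We show in Section~\ref{sec:bursts} that this always holds if a burst can act on six sites at once. Only one of the two models being compared will have to satisfy it.

The following lemma extracts from the alignment everything that we need. For a Borel set $H$ of dates, let $m_n(H)$ be the expected number of ordered $n$-tuples $(a_1,\dots,a_n)$ of distinct samples dated in $H$. For $n\geq2$, put
\[
m_{n,I}(H)=\mathbb{E}\Bigg(\sum_{(a_1,\dots,a_n)}\e^{-d_I(a_1,a_2)}\Bigg),
\]
with the sum running over the same tuples. These expectations are unconditional. They are finite by comparison with a constant-rate pure-birth process sampled without removal.

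\begin{lemma}\label{lem:moments}
If $\theta$ and $\theta'$ give the same distribution of alignments, then there is a constant $q>0$ such that $m_n(H)=q\,m'_n(H)$ and $m_{n,I}(H)=q\,m'_{n,I}(H)$ for all $n$, $I$ and $H$.
\end{lemma}
\begin{proof}
Let $q$ be the ratio of the probabilities of obtaining at least one sample under $\theta$ and $\theta'$. The expectations of any sum over tuples of samples of a bounded function of their dates and sequences then differ by the factor $q$. This proves the claim for $m_n$.

Fix a site $i$, and let $\nu_i$ be the finite non-zero measure that assigns to a set the expected number of ordered pairs of distinct samples with $d_{\{i\}}(a,b)$ in that set. By stationarity and reversibility, the expected number of ordered pairs showing the letters $(x,z)$ at site $i$ is
\[
\pi_i(x)G_i(x,z),\qquad G_i=\int\e^{uQ_i}\,\nu_i(\mathrm{d}u).
\]
Summing over $z$ and normalizing gives $\pi_i=\pi'_i$, and hence $G_i=qG'_i$.

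If $\nu_i$ is concentrated at zero, then $G_i$ is a multiple of the identity. Otherwise $\gamma\mapsto\int\e^{-\gamma u}\nu_i(\mathrm{d}u)$ is strictly decreasing. In that case $G_i$ is not a multiple of the identity, and the eigenspace of its second largest eigenvalue is $\ker(Q_i+\Id)$. The same case therefore occurs in both models. In the first case, put $f_i=1$. In the second, choose $f_i$ in the common eigenspace with $\sum_x\pi_i(x)f_i(x)^2=1$.

Write $X_{a,i}$ for the letter of sample $a$ at site $i$. In either case and in both models, the expectation of $f_i(X_{a,i})f_i(X_{b,i})$, given the dated genealogy and all distances, is almost surely $\e^{-d_{\{i\}}(a,b)}$. As the sites are conditionally independent, $\e^{-d_I(a_1,a_2)}$ may be replaced in $m_{n,I}$ and $m'_{n,I}$ by $\prod_{i\in I}f_i(X_{a_1,i})f_i(X_{a_2,i})$. This is the same function of the sequences in both models.
\end{proof}

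\subsection{Identifiability from alignments with extant sampling}
Consider the $Z$ individuals alive at a time $t\in[0,T)$, and fix a sampling intensity $\sigma>0$. For extant sampling we will take $t=0$ and $\sigma=\rho$. Define
\begin{align}
U(s)=\mean{(1+\sigma s)^Z}-1,\qquad
V_I(s)=\sigma^2\,\mathbb{E}\Bigg((1+\sigma s)^{Z-2}\sum_{b_1\neq b_2}\e^{-d_I(b_1,b_2)}\Bigg),\label{eq:UV}
\end{align}
where the sum is over ordered pairs of these individuals. For $\tau\in[t,T]$, put
\begin{align*}
W(\tau)&=\sigma\,\e^{\int_t^\tau(\lambda-\delta)}, & y(\tau)&=\int_t^\tau\lambda W, & Y&=y(T),\\
\Lambda(\tau)&=\int_t^\tau\lambda, & C_I(\tau)&=\int_t^\tau c_I, & R_I&=2(1-\phi_I)\Lambda+C_I.
\end{align*}
Theorem~\ref{th:gf} in the Appendix shows that, for $s$ near zero,
\begin{align}
U(s)&=\frac{sW(T)}{1-sY},\label{eq:U}\\
K_I(s):=\frac{V_I(s)}{2\,\partial_sU(s)}&=\kappa_I\int_t^T(1-sy(\tau))^{2-4\phi_I}\,\e^{-2R_I(\tau)}\lambda(\tau)W(\tau)\dd\tau.\label{eq:K}
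\end{align}
The central step is to invert \eqref{eq:K}, although the exponent, the function $y$ and the weight are all unknown.

\begin{lemma}\label{lem:invert}
Let $\theta$ have separating bursts with sets $I,J$, let $t<\min(T,T')$, and let $\sigma,\sigma'>0$. Suppose that $K_L$ and $K'_L$ have the same Taylor series at zero for $L=I,J,I\cup J$. Then $\sigma=\sigma'$, and $\phi_L=\phi'_L$ for these three sets. Moreover, there is a continuously differentiable bijection $h:[t,T]\to[t,T']$ with positive derivative for which \eqref{eq:tc} holds with $g=\lambda,\delta,c_I,c_J$.
\end{lemma}
\begin{proof}
The function $y$ has a positive continuous derivative. Substituting $u=y(\tau)$ in \eqref{eq:K} gives
\[
K_L(s)=\int_0^Y(1-su)^{-\alpha}F_L(u)\dd u,\qquad \alpha=4\phi_L-2\in(-2,2],
\]
where $F_L=\kappa_L\exp(-2R_L\circ y^{-1})$ is continuous and positive. The coefficient of $s^n$ is
\begin{align}
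k_n=\frac{\alpha(\alpha+1)\cdots(\alpha+n-1)}{n!}\int_0^Yu^nF_L(u)\dd u.\label{eq:coef}
\end{align}
Thus $K_L$ is a polynomial exactly when $\alpha\in\{-1,0\}$, that is, when $\phi_L\in\{1/4,1/2\}$. This is excluded for $\theta$, and therefore also for $\theta'$.

As $n\to\infty$, the fraction in \eqref{eq:coef} is asymptotic to $n^{\alpha-1}/\Gamma(\alpha)$. By continuity of $F_L$, the integral is asymptotic to $F_L(Y)Y^{n+1}/n$. Consequently,
\[
Y=\lim_{n\to\infty}|k_n|^{1/n},\qquad \alpha=2+\lim_{n\to\infty}\frac{\log(|k_n|Y^{-n})}{\log n}.
\]
The same formulas hold for $\theta'$, so $Y=Y'$ and $\phi_L=\phi'_L$. By \eqref{eq:coef}, the functions $F_L$ and $F'_L$ now have the same moments on $[0,Y]$, and they are equal by the Weierstrass approximation theorem. Their values at zero give $\kappa_L=\kappa'_L$. With $h=(y')^{-1}\circ y$, we conclude that
\[
R_L=R'_L\circ h\qquad\text{for }L=I,J,I\cup J.
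\]

Since $I$ and $J$ are disjoint, the clock cancels from the combination
\begin{align}
R_I+R_J-R_{I\cup J}=2\,(1-\phi_I-\phi_J+\phi_{I\cup J})\,\Lambda.\label{eq:cancel}
\end{align}
The factor in parentheses is the same in both models. It equals $\mean{(1-\e^{-D_I})(1-\e^{-D_J})}$, which is positive by assumption. Hence $\Lambda=\Lambda'\circ h$, and then $C_L=C'_L\circ h$. Differentiation gives \eqref{eq:tc} for $\lambda$, $c_I$ and $c_J$.

Finally, we differentiate $y=y'\circ h$ and use the relation for $\lambda$ to obtain $W=W'\circ h$. At $\tau=t$ this reads $\sigma=\sigma'$. Its logarithmic derivative is \eqref{eq:tc} for $\lambda-\delta$, and the relation for $\delta$ follows.
\end{proof}

\begin{theorem}\label{th:extant}
Let $\theta$ and $\theta'$ be models with extant sampling only, and let $\theta$ have separating bursts. If they give the same distribution of alignments, then they agree up to a time change. In particular, $\rho=\rho'$.
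\end{theorem}
\begin{proof}
Take $t=0$, $\sigma=\rho$ and $\sigma'=\rho'$. Any $n$ distinct extant individuals are all sampled with probability $\rho^n$. Expanding \eqref{eq:UV} with the binomial theorem therefore gives
\begin{align}
U(s)=\sum_{n\geq1}m_n(\{0\})\frac{s^n}{n!},\qquad V_L(s)=\sum_{n\geq2}m_{n,L}(\{0\})\frac{s^{n-2}}{(n-2)!}.\label{eq:extant}
\end{align}
By Lemma~\ref{lem:moments}, $U=qU'$ and $V_L=qV'_L$, so that $K_L=K'_L$ for every $L$. The claim follows from Lemma~\ref{lem:invert}, because $\delta=\mu$ and $\delta'=\mu'$.
\end{proof}

\subsubsection*{Implications for models without a clock}
Theorem~\ref{th:extant} allows all clock rates to vanish, in which case nothing in the data refers to calendar time. Even then, separating bursts determine $\rho$, the total $\int_0^T\lambda$, and the turnover $\mu/\lambda$ as a function of $\int_0^\tau\lambda$, since time changes preserve these quantities.

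\subsection{Identifiability from alignments with sampling through time}
We now allow any sampling scheme, including long periods in which $\psi$ vanishes. The samples taken in a short window resemble a sparse extant sample. The difference is that an individual which is not removed can be sampled repeatedly, and we have to detect and undo this effect.

\begin{theorem}\label{th:main}
Let $\theta$ have separating bursts with sets $I,J$. If a model $\theta'$ gives the same distribution of alignments, then $\theta$ and $\theta'$ agree up to a time change $h$. In addition, \eqref{eq:tc} holds for $c_I$ and $c_J$, and $\phi_L=\phi'_L$ for $L=I,J,I\cup J$.

Conversely, suppose that two models agree up to a time change, that \eqref{eq:tc} also holds for every $c_i$, and that the substitution matrices and burst distributions are the same. Then they give the same distribution of alignments.
\end{theorem}
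\begin{proof}
The measure $m_1$ has an atom at zero exactly when $\rho>0$. The rest of its mass lies in $(0,T)$, with the continuous density $\psi(t)\exp\int_t^T(\lambda-\delta)$. Lemma~\ref{lem:moments} thus shows that $\Sam=\Sam'$, and that $\rho>0$ if and only if $\rho'>0$.

Fix $t\in\Sam$, and put
\begin{align}
\sigma=\psi(t),\qquad \omega=(1-r(t))\psi(t),\qquad s(x)=\frac{\e^{\omega x}-1}{\omega},\label{eq:omega}
\end{align}
with $s(x)=x$ if $\omega=0$. By Theorem~\ref{th:window} in the Appendix, the limits
\begin{align}
\hat m_n=\lim_{\varepsilon\downarrow0}\varepsilon^{-n}m_n([t-\varepsilon,t]),\qquad
\hat m_{n,L}=\lim_{\varepsilon\downarrow0}\varepsilon^{-n}m_{n,L}([t-\varepsilon,t])\label{eq:limits}
\end{align}
exist and satisfy, as formal power series,
\begin{align}
A(x)&:=\sum_{n\geq1}\hat m_n\frac{x^n}{n!}=U(s(x)),\label{eq:A}\\
B_L(x)&:=\sum_{n\geq2}\hat m_{n,L}\frac{x^{n-2}}{(n-2)!}=\e^{2\omega x}V_L(s(x))+\omega\,\partial_xA(x).\label{eq:B}
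\end{align}
Lemma~\ref{lem:moments} gives $A=qA'$ and $B_L=qB'_L$. From \eqref{eq:U} and \eqref{eq:A},
\[
\frac1{A(x)}=\frac1{W(T)}\left(\frac1{s(x)}-Y\right)=\frac1{W(T)}\left(\frac1x-\frac\omega2-Y+\frac{\omega^2}{12}x+\cdots\right).
\]
The ratio of the coefficients of $x$ and $1/x$ is $\omega^2/12$, and it is unaffected by the factor $q$. As $\omega,\omega'\geq0$, we find $\omega=\omega'$. Next, \eqref{eq:B} and the definition of $K_L$ give
\[
\frac{B_L(x)}{\partial_xA(x)}=\omega+2\e^{\omega x}K_L(s(x)).
\]
The left-hand side is the same in both models. The series $s(x)=x+\cdots$ is also the same, and it has a compositional inverse. Hence $K_L=K'_L$. Lemma~\ref{lem:invert} now yields $\psi(t)=\psi'(t)$ and a bijection $h_t:[t,T]\to[t,T']$. Together with $\omega=\omega'$, this also gives $r(t)=r'(t)$.

If $\rho>0$, equation~\eqref{eq:extant} remains valid in the presence of earlier samples. In that case Lemma~\ref{lem:invert} applies at $t=0$ as well, and yields $\rho=\rho'$ and a bijection $h_0$. In all cases we obtain $\phi_L=\phi'_L$, and maps $h_t$ for a set of times $t$ with infimum zero.

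To combine these maps, let $\ell(\tau)=\int_\tau^T\lambda$. Integrating \eqref{eq:tc} for $\lambda$ shows that $\ell=\ell'\circ h_t$ on $[t,T]$. Since $h_t(t)=t$, we have $\ell(t)=\ell'(t)$, and by continuity $\ell(0)=\ell'(0)$. Thus $h=(\ell')^{-1}\circ\ell$ is a continuously differentiable bijection $[0,T]\to[0,T']$ with positive derivative. It extends every $h_t$, and so it fixes every point of $\Sam$. Relation~\eqref{eq:tc} holds for $\lambda,\delta,c_I,c_J$ on $(0,T]$, and by continuity at zero.

On the open set $\Sam$, the map $h$ is the identity, and we have shown that $\psi=\psi'$ and $r=r'$ there. If $\tau\in(0,T)\setminus\Sam$, then $h(\tau)\notin\Sam$ by injectivity, so $\psi(\tau)=\psi'(h(\tau))=0$. Hence \eqref{eq:tc} holds for $\psi$ and $r\psi$, at the endpoints by continuity, and therefore also for $\mu=\delta-r\psi$.

For the converse, move every event of a realization of $\theta$ from time $\tau$ to time $h(\tau)$. By \eqref{eq:tc}, the result is a realization of $\theta'$ with the same topology and the same evolutionary distances. All samples are almost surely dated in $\Sam\cup\{0\}$, so their dates do not move either.
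\end{proof}

\subsubsection*{Recovering calendar time}
\begin{corollary}\label{cor:full}
Let $\theta$ have separating bursts, and let $\theta'$ give the same distribution of alignments. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The sampling rate $\psi$ is positive on a dense subset of $[0,T]$.
\item[(b)] The clock rates of both models are positive constants, and there is a calibration: $\psi$ is not identically zero, or $T=T'$, or the two models have the same clock rates.
\end{enumerate}
Then $T=T'$, $\lambda=\lambda'$, $\mu=\mu'$, $\psi=\psi'$ and $\rho=\rho'$, and $r=r'$ on $\Sam$.
\end{corollary}
\begin{proof}
We show that the map $h$ of Theorem~\ref{th:main} is the identity. In case (a), it is continuous and fixes a dense set. In case (b), relation~\eqref{eq:tc} for $c_I$ gives $h(\tau)=\tau c_I/c'_I$, and each calibration forces the slope to be one.
\end{proof}

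This contains Theorems 2.1 and 2.2 of \citet{ds} and their extension to combined sampling. Indeed, suppose that two birth-death models started at time $T$, with $r=1$, give the same joint distribution of the dated tree and the numbers of hidden births. Equip both with the same two sites, clock rates $c_1=c_2=1$ and constant bursts $D_1=D_2=1/4$. These bursts are separating, as $\e^{-1/2}>1/2$. The distance on each branch is then a function of the dated tree and the number of hidden births on that branch. The alignments therefore have the same distribution, and case (b) applies.

\subsection{Which burst models are informative}\label{sec:bursts}
\begin{theorem}\label{th:sites}
A model has separating bursts in each of the following cases.
\begin{enumerate}
\item[(a)] There are two sites $i\neq j$ with $P(D_i>0,\,D_j>0)>0$ and $\mean{D_i+D_j}<\log2$.
\item[(b)] There are six sites at which $D$ is simultaneously positive with positive probability.
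\end{enumerate}
\end{theorem}
\begin{proof}
In case (a), take $I=\{i\}$ and $J=\{j\}$. By Jensen's inequality, $\phi_I,\phi_J\geq\phi_{I\cup J}>1/2$.

In case (b), number the sites $1,\dots,6$, and call a set $L$ exceptional if $\phi_L\in\{1/4,1/2\}$. Adding a new one of these sites to a set strictly decreases $\phi$, so an increasing chain of subsets contains at most two exceptional sets. Let $I=\{1,\dots,m\}$ be the shortest non-empty initial segment that is not exceptional. Then $m\leq3$. Consider the $6-m$ sets $J=\{m+1,\dots,l\}$ with $m<l\leq6$. At most two of them are exceptional. At most $3-m$ of the unions $I\cup J$ are exceptional, because $m-1$ shorter initial segments already are. This excludes at most $5-m$ choices of $J$, and so one remains.
\end{proof}

In a finite-site version of the Poisson model of \citet{berg}, each $D_i$ is a positive constant. For the gamma spikes of \citet{douglas}, the $D_i$ are positive multiples of one gamma variable. Both are separating for all parameter values once $k\geq6$. The same is true if only one daughter receives a burst, or if bursts occur at only a random fraction of the births.

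Single-cell data are often described by an infinite-sites model instead. There, each daughter acquires a random number $M$ of new mutations, and the pairs of these numbers for two sisters are independent and identically distributed over births. Further mutations arise as a Poisson process of continuous rate $c(\tau)\geq0$. The data record the date of each sample and the mutations it carries.

\begin{theorem}\label{th:infinite}
If two infinite-sites models give the same distribution of data and $P(M\geq2)>0$, then they agree up to a time change, and $M$ and $M'$ have the same distribution. Under condition (a) or (b) of Corollary~\ref{cor:full}, the conclusion of that corollary holds as well.
\end{theorem}
\begin{proof}
Fix $\varepsilon>0$ and let $p=(1-\e^{-\varepsilon})/2$. We turn the data into an alignment of two binary sites. Draw a uniform founder sequence. Assign every mutation independently and uniformly to one of the two sites, and let it flip that site with probability $p$. Each sample receives the founder sequence, modified by the flips among its mutations. This construction does not depend on the model, so the resulting alignments have the same distribution.

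For the symmetric two-state matrix $Q$ with our normalization, $\e^{\varepsilon Q}$ flips a letter with probability $p$. The new alignment therefore follows our finite-site model with $c_i=pc$ and $D_i=\varepsilon M_i$, where $M_i$ counts the mutations of a daughter assigned to site $i$. Both $M_i$ are positive with positive probability. For all small $\varepsilon$, we have $\phi_{\{1,2\}}=\mean{\e^{-\varepsilon M}}>1/2$, so the bursts are separating. Theorem~\ref{th:main} and Corollary~\ref{cor:full} apply. They also give $\mean{\e^{-\varepsilon M}}=\mathbb{E}(\e^{-\varepsilon M'})$ for all small $\varepsilon$, which determines the distribution of $M$.
\end{proof}

The requirement of simultaneous changes cannot be omitted. In Appendix~\ref{app:single}, we give distinct constant-rate models with calibrated strict clocks that are indistinguishable when each burst acts on at most one site, or when $M\leq1$. This remains so if the dated tree is observed.

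\section{Discussion}
The theorems of \citet{ds} show that hidden births resolve the congruence classes of dated trees. We have shown that, under separating bursts, this information survives the loss of the topology, the node ages and the numbers of hidden births. The birth-death parameters compatible with a distribution of alignments are exactly those obtained by changing time away from the sampling dates. Equation~\eqref{eq:cancel} shows where the information lies: a clock changes sites independently, whereas a birth can change several together.

Our results concern the distribution of the alignment, including its random size. Few sites suffice because the number of sequences is unbounded. We make no claim about the precision attainable from one alignment. The proof inverts a moment problem, and we would not expect it to give a stable estimator without further restrictions on the rates.

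Several questions remain. At $\phi_L=1/4$ or $1/2$, the transform $K_L$ reduces to a polynomial. We do not know whether comparisons of three or more sequences always make up for this when bursts act on two to five sites. We allow each site its own substitution model and clock, but these are fixed parameters, so random site rates and random branch rates are not covered. Neither are burst distributions that change through time, or populations with several types.

\appendix

\section{Generating functions for pairs of individuals and samples}
Formula~\eqref{eq:U} is due to \citet{kendall}. The derivation of \eqref{eq:K} is a many-to-two calculation \citep[see][]{harris}. The doubling of the birth rate along a marked lineage, which appears in $R_I$, is well known \citep[see][]{cheek}.

\begin{theorem}\label{th:gf}
For every $t\in[0,T)$, $\sigma>0$ and set of sites $I$, the functions in \eqref{eq:UV} are analytic near zero and satisfy \eqref{eq:U} and \eqref{eq:K}.
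\end{theorem}
\begin{proof}
The number $Z$ is stochastically bounded by the size of a constant-rate pure-birth population, which is geometric. Hence $U$ and $V_I$ are analytic near zero, and it suffices to consider $-1/\sigma<s\leq0$.

Start the process from one individual at time $\tau\in[t,T]$, and let $z(\tau)$ and $w(\tau)$ be the resulting values of $U(s)$ and $V_I(s)$. Let
\[
v(\tau)=\sigma\,\mathbb{E}\Bigg((1+\sigma s)^{Z-1}\sum_b\e^{-d_I(o,b)}\Bigg),
\]
where $o$ is the initial individual at time $\tau$ and $b$ runs over its descendants at time $t$. All three functions are bounded on $[t,T]$. Individuals leave the population at rate $\delta$, and sampling without removal has no effect on these quantities. Conditioning on the first birth or departure gives integral equations, whose differential forms are
\begin{align*}
\partial_\tau z&=(\lambda-\delta)z+\lambda z^2, & z(t)&=\sigma s,\\
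\partial_\tau v&=\big(2\lambda\phi_I(1+z)-\lambda-\delta-c_I\big)v, & v(t)&=\sigma,\\
\partial_\tau w&=\big(2\lambda(1+z)-\lambda-\delta\big)w+2\lambda\kappa_Iv^2, & w(t)&=0.
\end{align*}
In the second equation, the marked individual descends from either daughter. That daughter contributes $\phi_Iv$ and her sister contributes $1+z$. In the third, the two marked individuals may descend from the same daughter, in which case no burst of this birth lies on the path between them. Otherwise they descend from different daughters, in either order, and both bursts lie on the path.

Since $\partial_\tau W=(\lambda-\delta)W$ and $\partial_\tau y=\lambda W$, the first equation is solved by $z=sW/(1-sy)$. This proves \eqref{eq:U} and shows that $\lambda z=-\partial_\tau\log(1-sy)$. The coefficient in the second equation is $\lambda-\delta-\partial_\tau R_I+2\phi_I\lambda z$, so
\[
v=W\e^{-R_I}(1-sy)^{-2\phi_I}.
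\]
The homogeneous part of the third equation is solved by $W(1-sy)^{-2}$. Variation of constants yields
\[
w(T)=\frac{W(T)}{(1-sY)^2}\int_t^T2\lambda\kappa_Iv^2\,\frac{(1-sy)^2}{W}\dd\tau .
\]
The factor in front is $\partial_sU(s)$, and inserting $v$ gives \eqref{eq:K}.
\end{proof}

\begin{theorem}\label{th:window}
Let $t\in\Sam$, and let $\sigma$, $\omega$ and $s(x)$ be as in \eqref{eq:omega}. For every set of sites $L$, the limits \eqref{eq:limits} exist and satisfy \eqref{eq:A} and \eqref{eq:B}.
\end{theorem}
\begin{proof}
Condition on the history from time $T$ to time $t$. For an individual $b$ alive at $t$, let $N_b$ be the number of samples dated in $[t-\varepsilon,t]$ that are taken from $b$ or its descendants. Let $E_b$ be the event that $b$ does not split in this window. Writing $(N)_m=N(N-1)\cdots(N-m+1)$ and $0^0=1$, we have for each $m\geq1$
\begin{align}
\mean{(N_b)_m\mathbf 1_{E_b}}=\varepsilon^m\big(\sigma\omega^{m-1}+o(1)\big),\qquad
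\mean{(N_b)_m\mathbf 1_{E_b^c}}=O(\varepsilon^{m+1}).\label{eq:one}
\end{align}
For the first formula, we integrate over $m$ successive sampling times, a region of volume $\varepsilon^m/m!$, and multiply by the $m!$ orderings. The first $m-1$ samplings must leave $b$ in the population, and each has rate $\omega+o(1)$. The last has rate $\sigma+o(1)$. The probability that no birth, death or other removal interferes is $1-O(\varepsilon)$.

For the second formula, we dominate the descendants of $b$ by a pure-birth process of rate $\max\lambda$, sampled at rate $\max\psi$ without removal. If its final size is $Z_*$, its total length is at most $\varepsilon Z_*$. The expectation is therefore at most $(\varepsilon\max\psi)^m\,\mean{Z_*^m\mathbf 1_{Z_*\geq2}}$. The last factor is $O(\varepsilon)$, because $Z_*$ is geometric with parameter $\e^{-\varepsilon\max\lambda}$.

Now sort the $n$-tuples of distinct samples in the window by their ancestors $(b_1,\dots,b_n)$ at time $t$. Suppose that $j$ different individuals occur in this list. By independence and \eqref{eq:one}, the expected number of corresponding tuples is $\varepsilon^n(\sigma^j\omega^{n-j}+o(1))$. Outcomes in which one of these individuals splits contribute $O(\varepsilon^{n+1})$. In all other outcomes, $d_L(a_1,a_2)$ differs from $d_L(b_1,b_2)$ by at most $2\varepsilon\max c_L$, where $d_L(b,b)=0$. The error bounds do not depend on the history, there are $Z^n$ lists, and $\mean{Z^n}<\infty$. Hence
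\[
\hat m_{n,L}=\mathbb{E}\Bigg(\sum_{(b_1,\dots,b_n)}\sigma^j\omega^{n-j}\,\e^{-d_L(b_1,b_2)}\Bigg),
\]
and $\hat m_n$ is given by the same formula without the exponential.

The exponential generating functions of these sums factor over individuals. In $A$, each individual contributes $1+\sum_{m\geq1}\sigma\omega^{m-1}x^m/m!=1+\sigma s(x)$, which proves \eqref{eq:A}. In $B_L$, the variable $x$ counts only the positions $3,\dots,n$. An individual that occupies exactly one of the first two positions contributes $\sigma\e^{\omega x}$, and one that occupies both contributes $\sigma\omega\e^{\omega x}$. The lists with $b_1\neq b_2$ thus give $\e^{2\omega x}V_L(s(x))$. Those with $b_1=b_2$ give
\[
\sigma\omega\e^{\omega x}\,\mean{Z(1+\sigma s(x))^{Z-1}}=\omega\,\partial_xA(x).
\]
This proves \eqref{eq:B}.
\end{proof}

\section{Non-identifiability of constant-rate models with single-site bursts}\label{app:single}
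A substitution matrix is of equal-input type if $Q_i=\Pi_i-\Id$, where every row of $\Pi_i$ equals $\pi_i$. This includes the Jukes--Cantor model and all two-state models.

\begin{theorem}
Consider a model with extant sampling only, positive constant rates $\lambda,\mu,c_1,\dots,c_k$ and equal-input substitution matrices. Suppose that $D$ almost surely has at most one non-zero coordinate. For every sufficiently small $\varepsilon>0$, the model with
\[
\lambda'=\lambda+\varepsilon,\qquad \mu'=\mu+\varepsilon,\qquad \rho'=\frac{\rho\lambda}{\lambda+\varepsilon},\qquad c'_i=c_i-2\varepsilon(1-\phi_{\{i\}})
\]
and all other ingredients unchanged gives the same joint distribution of the dated tree and the sequences, conditionally on at least one sample. The same holds in the infinite-sites model with $M\leq1$, a constant rate $c>0$ and $c'=c-2\varepsilon\mean{M}$.
\end{theorem}
\begin{proof}
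Let $p_0(\tau)$ be the probability that an individual at time $\tau$ has no sampled descendants. We use two known facts. Given at least one sample, the dated tree is a pure-birth tree with rate
\[
\lambda(1-p_0(\tau))=\frac{\rho\lambda\,\e^{(\lambda-\mu)\tau}}{1+\rho\lambda\int_0^\tau\e^{(\lambda-\mu)u}\dd u}
\]
\citep{nee,louca20}. Given the tree, the numbers of hidden births on its branches are independent and Poisson distributed, with means $\beta=\int2\lambda p_0$ integrated over each branch \citep{bokma,ds}.

The displayed rate is the same in both models. The trees therefore have the same distribution, and $\beta'=\beta+2\varepsilon l$ on a branch of duration $l$.

Regard $Q_i$ as acting on coordinate $i$ of the whole sequence, so that these matrices commute. Since $Q_i^2=-Q_i$, we have $\e^{dQ_i}=\Id+(1-\e^{-d})Q_i$. A burst acts on at most one site, so its average transition matrix is $\Id+\sum_i(1-\phi_{\{i\}})Q_i$. Averaging over the Poisson number of hidden births and including the clock gives the branch the transition matrix
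\[
\exp\Big(\sum_i\big(\beta(1-\phi_{\{i\}})+lc_i\big)Q_i\Big).
\]
This is unchanged when $(\beta,c_i)$ is replaced by $(\beta',c'_i)$. The founder sequence and the bursts at visible births have the same distribution in both models, which proves the first claim.

In the infinite-sites model with $M\leq1$, hidden births and the clock together place a Poisson number of mutations on the branch. Its mean is $\beta\mean{M}+lc=\beta'\mean{M}+lc'$, and the same argument applies.
\end{proof}

\end{document}
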